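\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,linesnumbered,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\defn}[1]{\textbf{\textit{#1}}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}~~}
\newcommand{\Union}{\textsf{Union}}
\newcommand{\Count}{\textsf{Count}}
\newcommand{\Build}{\textsf{Build}}
\newcommand{\Promote}{\textsf{Promote}}
\newcommand{\LeafMerge}{\textsf{Leaf-Merge}}
\newcommand{\nil}{\mathit{nil}}
\SetKwFor{parForEach}{ParallelForEach}{do}{endfor}
\SetKwProg{myfunc}{Function}{}{}
\SetArgSty{textnormal}

\title{Parallel B-Tree Union in Two Passes\\ in the Fork-Join I/O Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
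Merging two ordered sets is a basic use of balanced search trees. Goodrich, Gu,
Kitagawa, and Sun showed that, in their Fork-Join I/O Model with block size $B$,
the union of two B-trees of sizes $n$ and $m\le n$ takes $O(m\log_B(n/m))$ I/O
work and $O(\log_B m\cdot\log_2\log_B n+\log_B n)$ I/O span. Their proof builds
multi-way split and join algorithms and places them inside a $\sqrt{n+m}$-way
recursion.

We give a short, self-contained proof that never splits or joins a tree. One
pass counts how many nodes will replace each affected node of the larger tree,
and a second pass writes those nodes. The algorithm is deterministic and takes
$O(1+m\log_B(1+n/m))$ I/O work and $O(1+\log_B n)$ I/O span. For union, this is
the span that Goodrich et al.\ left as future work.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When memory is transferred in blocks, the B-tree is the usual way to store an
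ordered set. A search in a set of $n$ keys reads $O(\log_B n)$ blocks, where $B$
is the block size. Many applications also need to merge two such sets, and on a
parallel machine one wants both few block transfers in total (\defn{I/O work})
and short chains of dependent transfers (\defn{I/O span}).

A common route to parallel set operations is the join-based
framework~\cite{BFS16}: split the trees into pieces, solve the pieces
independently, and join the results. Goodrich, Gu, Kitagawa, and
Sun~\cite{GGKS25} introduced the Fork-Join I/O Model and carried this framework
over to B-trees. Their main theorem computes the union of trees of sizes $n$ and
$m\le n$ in $O(m\log_B(n/m))$ I/O work and
$O(\log_B m\cdot\log_2\log_B n+\log_B n)$ I/O span. Splitting creates trees of
many different heights, and most of their proof goes into putting these back
together. It uses a $B$-way join, a faster $B$-way join that maintains lists of
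spine pointers, a multi-split, a multi-join, and a $\sqrt{n+m}$-way recursion
whose base case is analyzed with a lemma of Blelloch et al.~\cite{BFGS20}.

Batch insertion is a more direct route. It sends the keys of the smaller set down
the larger tree and divides overfull nodes on the way up, so heights never
differ. A clean version is the PaB-tree insertion of Men, Gu, Sun, and
Xu~\cite{MGSX26}, whose span bound is a product of two logarithms. There are two
causes for this product. Going down, each level searches the batch in order to
partition it. Going up, each level runs a parallel loop over a list of new nodes,
which may be long.

\subsection*{Our Results}

We remove both causes. Going down, we do not partition the smaller tree. Each
call only carries a pointer to a node of the smaller tree that covers its key
range. This pointer never moves up, so a root-to-leaf path pays for one search in
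total. Going up, a call reports only the \emph{length} of its list. A second pass
then uses these lengths to write the new nodes, with one thread for each.

\begin{theorem}[Parallel Union of B-trees]
\label{thm:main}
Let $T$ and $S$ be B-trees with $n$ and $m$ keys, where $1\le m\le n$. In the
Fork-Join I/O Model with block size $B\ge2$, a deterministic algorithm returns a
B-tree for $T\cup S$ in
\[
  O\bigl(1+m\log_B(1+n/m)\bigr)\ \text{I/O work}
  \qquad\text{and}\qquad
  O(1+\log_B n)\ \text{I/O span}.
\]
The inputs are left unchanged, and the output may share subtrees with $T$.
\end{theorem}

The added ones make explicit the usual convention that keeps such bounds from
vanishing, for instance at $m=n$. Thus Theorem~\ref{thm:main} implies the main
theorem of~\cite{GGKS25}, and it removes the term
$\log_B m\cdot\log_2\log_B n$ from the span. The sets may overlap, and the trees
need no subtree sizes, parent pointers, or other extra fields. Like that theorem,
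ours concerns union. Intersection and difference are the subject of a separate
theorem in an appendix of~\cite{GGKS25}, which we do not reprove.

The proof relies on no outside result, but several of its ideas have earlier
sources. The rule for dividing an overfull node is the \Promote{} primitive
of~\cite{MGSX26}, with different constants. Descending two trees at once, and
working out a shape with integers before building it, both have precedents in
Lim's pipelined 2-3 trees~\cite{Lim19}. Our contribution is the two-pass
algorithm, which needs no pipeline, and its analysis.
Appendix~\ref{app:related} discusses related work further.

\section{Preliminaries}
\label{sec:prelim}

\myparagraph{B-trees.}
Put $a=\lfloor B/2\rfloor+1$ and $b=B+1$. Then $a\ge2$, $2a-1\le b\le 2a$, and
$\log a=\Theta(\log B)$. A B-tree is a search tree whose \defn{external} (empty)
nodes, written $\nil$, all have the same depth. An \defn{internal} node with $d$
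children stores $d-1$ keys, which separate the keys of its subtrees. We require
$a\le d\le b$, except that $2\le d\le b$ at the root.\footnote{These are the
standard bounds. The definition in~\cite{GGKS25} asks for two keys at the root
and $\lceil B/2\rceil$ keys elsewhere. Taken literally, the first condition (and,
for odd $B$, the second) admits no tree with $B+1$ keys, so we read them as one
key and $\lfloor B/2\rfloor$ keys.}
The height $h(v)$ of a node $v$ is its distance to the external nodes below it. A
\defn{leaf} is a node of height $1$. We use the same letter for a tree and its
set of keys.

A B-tree with $n\ge1$ keys has $n+1\le2n$ external nodes, and at least $a^j$ of
them lie below any non-root node of height $j$. This gives the following.

\begin{fact}
\label{fact:size}
A B-tree with $n\ge1$ keys has at most $2n/a^j$ non-root nodes of height $j$.
Hence it has $O(1+n/a)$ internal nodes and height $O(1+\log_B n)$.
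\end{fact}

\myparagraph{Ranges.}
Each node $v$ has a half-open \defn{range} $I(v)$, whose right endpoint we call
$e(v)$. The root has range $(-\infty,\infty]$. If $v$ has range $(k_0,k_d]$ and
keys $k_1<\dots<k_{d-1}$, then its $i$-th child has range $(k_{i-1},k_i]$. The
ranges at any one height of a tree partition $(-\infty,\infty]$. Ranges are not
stored: a thread computes them as it descends and passes them along with the
node pointers.

For a node $v$ of $T$, the set $(T\cup\{\infty\})\cap I(v)$ consists of $e(v)$
and the keys in the subtree of $v$, and likewise for $S$. In particular, a thread
that reads a leaf learns every key of that tree in the leaf's range. We write
$U=T\cup S\cup\{\infty\}$.

\myparagraph{Lists.}
An \defn{item} is a pair $(X,k)$ of a tree and a key. A \defn{$j$-list for} a set
$K$ is a sequence of items $\langle(X_1,k_1),\dots,(X_s,k_s)\rangle$ such that
\begin{itemize}
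\item each $X_i$ is a B-tree of height $j$ in which every internal node,
      including the root, has at least $a$ children, and
\item reading $X_1,k_1,\dots,X_s,k_s$ from left to right gives the elements of
      $K$ in increasing order.
\end{itemize}

\section{The Fork-Join I/O Model}
\label{sec:model}

We work in the model of~\cite{GGKS25}. Threads share a memory, and reading or
writing a block of $B$ words costs one I/O. Computation on the blocks that a
thread holds locally is free. A thread may fork up to $B$ threads in one step and
resumes when all have finished. Each of them receives $O(1)$ words and returns
$O(1)$ words. The I/O work is the total cost of the computation, and the I/O span
is the largest cost of a chain of dependent steps.

A node occupies $O(1)$ blocks, and forking and collecting $k\le b$ threads takes
$O(1)$ I/O span and $O(k)$ I/O work. We charge this work to the forked threads,
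$O(1)$ to each. As in~\cite{GGKS25}, several threads may read the same block or
write different words of it. As in~\cite{BFGS20}, a thread can allocate
uninitialized memory with one instruction. Each call of our procedures holds
$O(1)$ blocks locally.

\section{Two Primitives on B-Trees}
\label{sec:primitives}

This section presents the two building blocks of the algorithm. The first
describes how one level of the output arises from the level below it. The second
produces the bottom level.

\subsection{Promote}

Let $L$ be a list of $s$ items and put $q=\lceil s/b\rceil$. Cut $L$ into $q$
\defn{runs}, where the $t$-th run occupies positions
$\lfloor(t-1)s/q\rfloor+1,\dots,\lfloor ts/q\rfloor$. To \defn{pack} a run
$\langle(X_1,k_1),\dots,(X_d,k_d)\rangle$, create a node $X$ with children
$X_1,\dots,X_d$ and keys $k_1,\dots,k_{d-1}$, and form the item $(X,k_d)$. We
write $\Promote(L)$ for the sequence of the $q$ packed runs.

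\begin{lemma}[Promote]
\label{lem:promote}
Let $L$ be a $j$-list for $K$ with $s$ items. If $s\ge a$, then $\Promote(L)$ is
a $(j+1)$-list for $K$. If $2\le s\le b$, then $\Promote(L)$ is a single item
whose tree is a B-tree for $K\setminus\{\max K\}$.
\end{lemma}

\begin{proof}
Packing preserves the left-to-right order of keys, so only the degrees of the new
nodes need checking. For the second claim, the one new node is a root with $s$
children. For the first, each run has $\lfloor s/q\rfloor$ or $\lceil s/q\rceil$
items, so it suffices that $qa\le s\le qb$. The upper bound follows from the
choice of $q$. The lower bound is the hypothesis if $q=1$, and for $q\ge2$,
\[
  s\ \ge\ (q-1)b+1\ \ge\ (q-1)(2a-1)+1\ =\ qa+(q-2)(a-1)\ \ge\ qa.\qedhere
\]
\end{proof}

\subsection{Leaf-Merge}

$\LeafMerge(v,u)$ takes a leaf $v$ of $T$ and an internal node $u$ of $S$ with
$I(v)\subseteq I(u)$. It returns a sorted array of $U\cap I(v)$, together with
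its length. It is a range query combined with the standard up-and-down
computation of prefix sums.

\myparagraph{Step 1: Measuring.}
Starting at $u$, recursively fork into every internal child whose range meets
$I(v)$. A thread that reaches a leaf $w$ of $S$ reads $v$ and $w$, and from them
computes its \defn{piece} $U\cap I(v)\cap I(w)$, which has at most $2b$ keys.
From left to right, the pieces partition $U\cap I(v)$. Every thread returns the
total size of the pieces below it. It also returns a pointer to a scratch record,
in which it saves what its children returned.

\myparagraph{Step 2: Writing.}
Allocate the array and repeat the traversal. Each thread uses the saved sizes to
give its children their starting offsets, and each leaf thread writes its piece
at its offset.

\begin{lemma}[Leaf-Merge Cost]
\label{lem:merge}
$\LeafMerge(v,u)$ takes $O(h(u))$ I/O span and $O(h(u)+z(v))$ I/O work, where
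$z(v)$ is the number of internal nodes of $S$ whose range is contained in $I(v)$.
\end{lemma}

\begin{proof}
Both traversals have depth $h(u)$ and spend $O(1)$ I/Os at each node they reach.
At each height, at most two ranges meet the interval $I(v)$ without being
contained in it. Hence at most $2h(u)+z(v)$ nodes are reached.
\end{proof}

\section{Union}
\label{sec:union}

\subsection{Algorithm Description}

Algorithm~\ref{algo:union} \defn{visits} the root of $T$ and, for each visited
node that is not a leaf, some of its children. The other children of that node
are \defn{skipped}. A child is skipped only if its range contains no key of $S$,
and its subtree is then reused in the output. For each visited node $v$, we
define a list $L(v)$, which describes the children that $v$ would have after the
insertions if it were allowed to overflow.
\begin{itemize}
\item If $v$ is a leaf, $L(v)$ consists of the items $(\nil,k)$ for
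      $k\in U\cap I(v)$, in order.
\item Otherwise, $L(v)$ is a concatenation over the children $c$ of $v$. A
      skipped child contributes the single item $(c,e(c))$, and a visited child
      contributes $\Promote(L(c))$.
\end{itemize}
Above the leaves, these lists are never written out.

\begin{algorithm}[t]
\small
\DontPrintSemicolon
\caption{$\Union(T,S)$\label{algo:union}}
\KwIn{Nonempty B-trees $T$ and $S$ with $|T|\ge|S|$}
\KwOut{A B-tree for $T\cup S$}
$(R,s)\gets\Count(\text{root of }T,\ \text{root of }S)$\;
\lWhile{$s>b$}{$(R,s)\gets(\text{a new record whose only entry is }(R,s),\ \lceil s/b\rceil)$}
\Return{the tree of the item $\Build(R,s,1)$}\;
\BlankLine
\myfunc{$\Count(v,u)$}{
  \lWhile{$u$ is not a leaf and has a child $u'$ with $I(v)\subseteq I(u')$}{$u\gets u'$}
  \lIf{$v$ is a leaf}{\Return{$\LeafMerge(v,u)$}}
  $C\gets$ the children of $v$\;
  \lIf{$u$ is a leaf}{remove from $C$ each child whose range contains no key of $S$}
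  \parForEach{$c\in C$}{$(R_c,s_c)\gets\Count(c,u)$\;}
  $R\gets$ a new record with one entry per child $c$ of $v$, in order:
     $(R_c,s_c)$ if $c\in C$, and the item $(c,e(c))$ otherwise\;
  $s\gets\sum_{c\in C}\lceil s_c/b\rceil+{}$(the number of children of $v$ outside $C$)\;
  \Return{$(R,s)$}\;
}
\BlankLine
\myfunc{$\Build(R,s,t)$}{
  $P\gets$ the positions of the $t$-th run in a list of length $s$\;
  \lIf{$R$ is an array of keys}{$x_p\gets(\nil,R[p])$ for all $p\in P$}
  \Else{
    For all $p\in P$, locally find the entry $E_p$ of $R$ that contributes
    position $p$, and the rank $t_p$ of $p$ among the positions that $E_p$
    contributes\;
    $x_p\gets E_p$ for all $p\in P$ such that $E_p$ is an item\;
    \parForEach{$p\in P$ such that $E_p$ is a summary $(R_c,s_c)$}{
      $x_p\gets\Build(R_c,s_c,t_p)$\;}
  }
  \Return{the item obtained by packing $\langle x_p:p\in P\rangle$}\;
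}
\end{algorithm}

\myparagraph{Step 1: Counting.}
The call $\Count(v,u)$ visits the node $v$ of $T$. Its second argument, the
\defn{finger}, is an internal node of $S$ with $I(v)\subseteq I(u)$. This
containment holds for the two roots, and the children of $v$ inherit it. The call
first lowers the finger as far as the containment allows, stopping at a leaf at
the latest. If the finger is now a leaf, the thread knows all keys of $S$ in
$I(v)$, and it skips the children whose ranges contain none. Otherwise it visits
all children, without testing whether they need it.

The call returns a \defn{summary} $(R,s)$, where $s=|L(v)|$ and $R$ is a pointer.
If $v$ is a leaf, $R$ points to the array made by \LeafMerge{}. Otherwise $R$
points to a record of $O(1)$ blocks that holds the item of each skipped child and
the summary of each visited child. A child with summary $(R_c,s_c)$ contributes
$\lceil s_c/b\rceil$ items to $L(v)$, so $s$ is computed locally.

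\myparagraph{Step 2: Adding Levels.}
While the list of the top node $r$ has more than $b$ items, we give $r$ an
artificial parent $r'$ with $L(r')=\Promote(L(r))$. Only the summary of $r'$ is
computed.

\myparagraph{Step 3: Building.}
Given the summary of $v$, the call $\Build(R,s,t)$ returns the $t$-th item of
$\Promote(L(v))$. For this it needs one run of $L(v)$, that is, at most $b$
consecutive items. If $v$ is a leaf, it reads them from the array. Otherwise, the
lengths in the record show which child contributes each of them. The items of
skipped children are in the record. Every other item has a known position in some
$\Promote(L(c))$, and these items are obtained by parallel recursive calls. No
thread is forked for a skipped child, so apart from its recursive calls, a call
costs $O(1)$ I/Os.

\begin{lemma}[Correctness]
\label{lem:correct}
Algorithm~\ref{algo:union} returns a B-tree for $T\cup S$.
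\end{lemma}

\begin{proof}
We show by induction on height that, for every visited node $v$ of $T$, the list
$L(v)$ is an $(h(v)-1)$-list for $U\cap I(v)$ with at least as many items as $v$
has children. For a leaf, this holds because $U\cap I(v)$ includes $e(v)$ and the
keys of $v$. Otherwise, consider a child $c$ of $v$, which has at least $a$
children since it is not the root. If $c$ is skipped, then $I(c)$ contains no key
of $S$, so $\langle(c,e(c))\rangle$ is an $h(c)$-list for $U\cap I(c)$. If $c$ is
visited, then $|L(c)|\ge a$ by induction, and $\Promote(L(c))$ is such a list by
Lemma~\ref{lem:promote}. These lists are nonempty and the ranges of the children
partition $I(v)$, which completes the induction.

The root therefore has a list for $U$ with at least two items. Each round of
Step~2 preserves this property by Lemma~\ref{lem:promote}, since it starts with
$s>b\ge a$. Afterwards $2\le s\le b$, so the second part of that lemma shows that
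Step~3 returns a B-tree for $U\setminus\{\infty\}=T\cup S$.
\end{proof}

\subsection{Cost Analysis}

\begin{lemma}[I/O Span]
\label{lem:span}
Algorithm~\ref{algo:union} takes $O(1+\log_B n)$ I/O span.
\end{lemma}

\begin{proof}
The recursive calls made by any one call run in parallel, so it suffices to
follow a chain of nested calls. In Step~1, such a chain has at most $h(T)$ calls
to \Count{}. The finger never moves up, so it moves at most $h(S)$ times along
the whole chain. Each call and each move costs $O(1)$, and the chain ends with at
most one \LeafMerge{}, of span $O(h(S))$. The number of rounds in Step~2 and the
recursion depth in Step~3 are at most the height of the output, and each round or
call costs $O(1)$. All three trees are B-trees with at most $2n$ keys, so
Fact~\ref{fact:size} gives the bound.
\end{proof}

For the work, put $W=1+m\log_a(1+n/m)$. Since $\log_a2\ge1/a$, we have
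$1+m/a\le W$, so $S$ has $O(W)$ internal nodes. The next lemma shows that we can
afford to visit all children whenever the finger stops above a leaf. The reason
is that only a key stored high in $S$ can stop the finger there, and such keys
are rare.

\begin{lemma}[I/O Work of Counting]
\label{lem:count}
Step~1 visits $O(W)$ nodes and takes $O(W)$ I/O work.
\end{lemma}

\begin{proof}
Say that a call $\Count(v,u)$ has \defn{type} $(i,j)$ if it starts with $h(u)=i$
and $h(v)=j$. Apart from its recursive calls, it costs $O(i)$, plus $O(z(v))$ if
$v$ is a leaf (Lemma~\ref{lem:merge}). The leaves of $T$ have disjoint ranges, so
$\sum_v z(v)$ is at most the number of internal nodes of $S$, which is $O(W)$.
The initial call has $i=h(S)=O(W)$. It remains to bound
$\sum_{i,j\ge1}iN_{i,j}$, where $N_{i,j}$ is the number of other calls of type
$(i,j)$. We claim that
\begin{equation}
\label{eq:types}
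  N_{i,j}\ \le\ 16\min\{m/2^i,\ n/a^j\}.
\end{equation}

No node is visited twice, so $N_{i,j}\le2n/a^j$ by Fact~\ref{fact:size}. If
$i=1$, then the finger of the parent call stopped at a leaf, so $I(v)$ contains a
key of $S$. Ranges at height $j$ are disjoint, so $N_{1,j}\le m$. Now let
$i\ge2$, and let $p$ be the parent of $v$. The finger of $p$ stopped at $u$, so
$I(p)$ lies inside $I(u)$ but not inside the range of any child of $u$. Hence
$I(p)$ contains $e(u')$ for some child $u'$ of $u$. By Fact~\ref{fact:size}, $S$
has at most $2m/a^{i-1}$ non-root nodes $u'$ of height $i-1$, and each endpoint
$e(u')$ lies in just one range of $T$ at height $j+1$. So there are at most
$2m/a^{i-1}$ such parents $p$, each with at most $2a$ children. This gives
$N_{i,j}\le4m/a^{i-2}\le16m/2^i$ and proves~\eqref{eq:types}.

To sum over $j$, we use the following estimate, valid for all $x\ge1$:
\[
  \sum_{j\ge1}\min\{1,\ x/a^j\}\ \le\ 3\log_a(1+x).
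\]
Indeed, if $x\ge a$, then at most $\log_a x$ terms equal $1$ and the rest sum to
at most $2\le2\log_a x$. If $x<a$, then the sum is at most $2x/a$, and
$\log_a(1+x)\ge(x/a)\log_a(1+a)\ge x/a$ by concavity.

Apply the estimate with $x=2^in/m$. Since $1+n/m\ge2$, we have
$1+x\le(1+n/m)^{i+1}$, and so
\[
  \sum_{i,j\ge1}iN_{i,j}
  \ \le\ 48\sum_{i\ge1}\frac{im}{2^i}\log_a\Bigl(1+\frac{2^in}{m}\Bigr)
  \ \le\ 48\,m\log_a\Bigl(1+\frac nm\Bigr)\sum_{i\ge1}\frac{i(i+1)}{2^i}
  \ =\ O(W).
\]
The number of visited nodes is $1+\sum_{i,j}N_{i,j}$, which is also $O(W)$.
\end{proof}

\begin{lemma}[I/O Work of Building]
\label{lem:build}
Steps~2 and~3 take $O(W)$ I/O work.
\end{lemma}

\begin{proof}
Each call to \Build{} costs $O(1)$ and creates one new node of the output. Each
round of Step~2 costs $O(1)$ and accounts for one level of new nodes. It
therefore suffices to count the new nodes. Let $V$ be the number of visited nodes
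of $T$. A key in a new node is not in a skipped subtree, so it belongs to $S$ or
is stored in a visited node. There are at most $m+BV$ such keys. Every new node
except the root holds at least $\lfloor B/2\rfloor\ge B/3$ of them. Hence there
are at most $1+3m/B+3V$ new nodes, which is $O(W)$ by Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{algo:union} is deterministic and writes only to newly allocated
memory. Lemma~\ref{lem:correct} gives its correctness and Lemma~\ref{lem:span}
its I/O span. By Lemmas~\ref{lem:count} and~\ref{lem:build}, its I/O work is
$O(W)$, which is $O(1+m\log_B(1+n/m))$ because $\log a=\Theta(\log B)$.
\end{proof}

\section{Conclusion}

We have shown that batch insertion, with a finger into the smaller tree and with
counting separated from building, computes the union of two B-trees in
$O(1+m\log_B(1+n/m))$ I/O work and $O(1+\log_B n)$ I/O span in the Fork-Join I/O
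Model. The only rebalancing argument needed is the inequality in
Lemma~\ref{lem:promote}. It suffices because, in a union, no node loses children.
That property fails when the keys of $S$ are deleted from $T$, and we leave open
whether an equally direct algorithm attains the same bounds for difference.

\appendix
\section{Related Work}
\label{app:related}

Brown and Tarjan~\cite{BT79} merged balanced trees sequentially in
$O(m\log(1+n/m))$ time. Bounding the nodes on $m$ search paths by the smaller of
$m$ and the size of each level is standard in this line of work, and
inequality~\eqref{eq:types} refines that count by the height of the finger. Paul,
Vishkin, and Wagener~\cite{PVW83} used pipelining for batch updates to 2-3 trees
on a PRAM, and Higham and Schenk~\cite{HS94} treated B-trees. Blelloch and
Reid-Miller~\cite{BR99} showed how to express such pipelines with futures.

Set operations with optimal comparison work and logarithmic span are known in
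several models that do not count block transfers. Akhremtsev and
Sanders~\cite{AS16} obtained them for $(a,b)$-trees on a PRAM, and Blelloch et
al.~\cite{BFGS20} in the binary-forking model. These two papers are the sources
of the spine lists and the square-root recursion in~\cite{GGKS25}. De~Man and
Dhulipala~\cite{DD26} gave randomized algorithms on treaps that use atomic
instructions. Lim~\cite{Lim19} handled 2-3 trees under memory contention. Lim's
splitting phase pushes one tree down another through queues, with span
proportional to the sum of the two heights, and our finger achieves the same
effect by reading alone. Lim's joining phase tracks the shape of spines with
integers before any join is performed. All four of these approaches split the
tree and join it again.

Level-by-level batch updates to B$^+$-trees are used in systems such as
PALM~\cite{PALM11}. The algorithm closest to ours is the PaB-tree insertion of
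Men et al.~\cite{MGSX26}. It pairs every subtree with a key, concatenates the
lists returned by the children of a node, and cuts the result evenly. Our lists
$L(v)$ correspond to its heavy nodes. That algorithm partitions the batch and
writes out the list at every level, and its span bound under binary forking is
$O(\log n\log(m+B))$. Algorithm~\ref{algo:union} evaluates the same kind of
recurrence without either step.

\end{document}
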